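# Reed-Type Upper Bounds for the Minimum Sum Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the optimum of the Minimum Sum Coloring Problem (MSCP) can lie from its clique lower bound. The chromatic sum $\Sigma$ of a finite simple graph with $n$ vertices and $m$ edges is at most $n+m$. It is at least $\Sigma_{clique}$, the value of the best partition into cliques, introduced by Moukrim, Sghiouer, Lucet and Li. We prove that this lower bound also controls the optimum from above: every graph satisfies
$$\Sigma\le \tfrac34(n+m)+\tfrac14\Sigma_{clique}\qquad\text{and}\qquad \Sigma\le\Sigma_{clique}+\tfrac12m .$$
Hence $n+m-\Sigma$ is, within a factor of 4, the number of edges that must be deleted to leave disjoint cliques. We also prove the analogue for MSCP of Reed's conjecture, up to half a color per vertex. If $\omega(v)$ is the size of a largest clique containing $v$ and $\Omega=\sum_v(\omega(v)+1)/2$, then
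$$\Sigma\le \tfrac12(n+m)+\tfrac12\Omega+\tfrac12n\qquad\text{and}\qquad \Sigma\le \tfrac35(n+m)+\tfrac25\Omega .$$
Both coefficients of $\Omega$ are best possible, and so is the coefficient of $m$ in $\Sigma_{clique}+\frac12m$. The coefficient $\frac14$ cannot be raised above $\frac13$, and we reach $\frac13$ with an additive term $\frac23n$.

*Keywords:* Minimum Sum Coloring, Partition into cliques, Reed's conjecture, Kempe components, Cluster deletion.

## 1. Introduction

In the Minimum Sum Coloring Problem (MSCP), due to Kubicka and Schwenk [11], the vertices of a graph receive positive integers, different on adjacent vertices, and the total is to be minimized. The optimum $\Sigma(G)$ is hard even to approximate [1], so computed colorings are judged against lower bounds. Moukrim, Sghiouer, Lucet and Li [13] obtain such a bound by partitioning the graph into cliques, an approach pursued in [9, 19]. With the upper bound of Thomassen et al. [17], this gives
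$$\Sigma_{clique}(G)\le \Sigma(G)\le n+m \tag{1}$$
for a graph with $n$ vertices and $m$ edges. In the experiments of [13], the lower bound is exact on a third of the instances and far from the best known coloring on many others. This raises the question of what its value guarantees about the optimum.

For the chromatic number, the counterpart of (1) is $\omega\le\chi\le\Delta+1$, where $\omega$ is the clique number and $\Delta$ the maximum degree. Reed [16] proved that $\chi$ is at most a fixed nontrivial convex combination of these two bounds, and conjectured that $\chi\le\lceil(\Delta+1+\omega)/2\rceil$. For large $\Delta$, the weight on $\omega$ was raised to $1/26$ in [2] and to $0.119$ in [8]. The corresponding statements for the independence number [7] and the fractional chromatic number [12] are theorems. Local forms are studied in [10, 14].

These results do not locate $\Sigma(G)$ in the interval (1), whose ends are averages rather than maxima. Even the local list-coloring conjecture of [10], summed over the vertices, gives nothing better than $n+m$. Moreover, large cliques may overlap, whereas $\Sigma_{clique}$ counts only disjoint ones. To our knowledge, no Reed-type inequality was known for the chromatic sum.

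We prove such inequalities for all finite simple graphs, with no assumption on the degrees. Theorem 1 shows that $\Sigma(G)$ always lies in the lower three quarters of the interval (1), and in the lower two thirds up to an additive $2n/3$. It also shows that the error of the lower bound never exceeds $m/2$. As a consequence, $n+m-\Sigma(G)$ is within a factor of 4 of the optimum of the Cluster Deletion problem on $G$. A different link, between Cluster Deletion and MSCP on the complementary graph, appears in [3].

Theorem 2 replaces the partition by the largest clique at each vertex. Here we determine the best coefficients: Reed's value $1/2$ if an error linear in $n$ is allowed, and $2/5$ if none is allowed. For $\Sigma_{clique}$ we do not determine the best coefficient. Without an error term it lies between $1/4$ and $1/3$.

All the bounds come from one kind of coloring, in which the color classes are lexicographically as large as possible. Three earlier ideas enter the proofs.

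- The private neighbors of a vertex of a maximum independent set form a clique. This underlies [7] and the fractional theorem in [12].
- Rabern [15] forces adjacencies by moving vertices between color classes along two disjoint routes.
- Greedy partitions into cliques were analyzed by Dessmark et al. [5].

The new steps are to find two private neighbors in every sparse Kempe component, and to break ties in the coloring according to the order of the partition.

Section 2 fixes the notation and Section 3 states the bounds. Section 4 develops the colorings. Section 5 proves the bounds and examines their sharpness, and Section 6 concludes. One proof is deferred to the Appendix.

## 2. Minimum Sum Coloring Problem

Let $G=(V,E)$ be a finite simple graph with $n\ge1$ vertices and $m$ edges. We write $d(v)$ for the degree of $v$, and $\omega(v)$ for the largest size of a clique containing $v$. Other terminology follows [4].

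A *coloring* is a map $c:V\to\{1,2,\dots\}$ taking different values on adjacent vertices. Its *color classes* are the independent sets $X_i=c^{-1}(i)$, and its sum is
$$\Sigma(G,c)=\sum_{v\in V}c(v)=\sum_i i\,|X_i|.$$
The *chromatic sum* $\Sigma(G)$ is the minimum of $\Sigma(G,c)$ over all colorings. For example, the color classes of the cycle $C_5$ have at most two vertices, and $\Sigma(C_5)=1+1+2+2+3=9$.

Two classical upper bounds [17] are
$$\Sigma(G)\le n+m\qquad\text{and}\qquad \Sigma(G)\le \frac{n(\chi(G)+1)}2. \tag{2}$$
The first is given by the first-fit coloring in any order. The second is obtained by sorting the classes of a $\chi(G)$-coloring by size.

## 3. Clique Bounds for MSCP

### 3.1. Partition into cliques

Let $\Lambda=(V_1,\dots,V_l)$ be a partition of $V$ into cliques. An edge is *inner* if its ends lie in the same clique of $\Lambda$. If there are $f$ inner edges, the *value* of $\Lambda$ is
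$$L(\Lambda)=\sum_{t=1}^l\frac{|V_t|(|V_t|+1)}2=n+f .$$
The colors in a clique are distinct, so $L(\Lambda)\le\Sigma(G)$. Following [13], $\Sigma_{clique}(G)$ denotes the maximum of $L(\Lambda)$.

**Definition 1.** The partition $\Lambda$ is *greedy* if, for every $t$, the set $V_t$ is a maximum clique of the subgraph induced by $V_t\cup\dots\cup V_l$.

Every graph has a greedy partition, obtained by repeatedly removing a maximum clique.

**Theorem 1.** *For every graph $G$ and every greedy partition $\Lambda$ of $G$:*

*(a)* $\ \Sigma(G)\le \frac34(n+m)+\frac14L(\Lambda)$;

*(b)* $\ \Sigma(G)\le \frac23(n+m)+\frac13L(\Lambda)+\frac23n$;

*(c)* $\ \Sigma(G)\le L(\Lambda)+\frac12m$.

*In particular, the three inequalities hold with $\Sigma_{clique}(G)$ in place of $L(\Lambda)$.*

The *cluster deletion number* $cd(G)$ is the least number of edges whose removal leaves a disjoint union of cliques. Thus $cd(G)=n+m-\Sigma_{clique}(G)$, and (1) and Theorem 1(a) give the following.

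**Corollary 1.** *Every graph satisfies $\frac14\,cd(G)\le n+m-\Sigma(G)\le cd(G)$.*

So the bound $n+m$ is nearly attained exactly when $G$ is nearly a disjoint union of cliques. Cluster Deletion has a polynomial-time 2-approximation [18]. Hence the value of $n+m-\Sigma(G)$ can be estimated within a factor of 8 in polynomial time on all graphs.

### 3.2. Local clique numbers

**Definition 2.** We set $\Omega(G)=\sum_{v\in V}\frac{\omega(v)+1}2$.

A vertex of $V_t$ contributes $(|V_t|+1)/2$ to $L(\Lambda)$, and $\omega(v)\le d(v)+1$. Therefore
$$\Sigma_{clique}(G)\le\Omega(G)\le n+m .$$
The number $\Omega(G)$ is the value that a partition would have if every vertex could be placed in its largest clique. It is not always a lower bound for $\Sigma(G)$.

**Theorem 2.** *For every graph $G$:*

*(a)* $\ \Sigma(G)\le \frac12(n+m)+\frac12\Omega(G)+\frac12n$;

*(b)* $\ \Sigma(G)\le \frac35(n+m)+\frac25\Omega(G)$.

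Dividing (a) by $n$ gives a bound on the average color.

**Corollary 2.** *Let $\bar d$ and $\bar\omega$ be the averages of $d(v)$ and $\omega(v)$ over $V$. Then $G$ has a coloring whose average color is at most $(\bar d+\bar\omega+5)/4$.*

For comparison, Reed's conjecture together with (2) would give an average color of at most $(\Delta+\omega+3)/4$ or $(\Delta+\omega+4)/4$, according to parity. Corollary 2 loses at most $1/2$ against this, is unconditional, and replaces both maxima by averages.

## 4. Lexicographic Colorings

### 4.1. General outline

We give each vertex a weight $\mu(v)$ with $1\le\mu(v)<1+1/n$, and write $\mu(A)$ for the total weight of a set $A\subseteq V$. The weights only break ties, since $|A|>|B|$ implies $\mu(A)>\mu(B)$.

Throughout this section, $c$ is a coloring for which the sequence $(\mu(X_1),\mu(X_2),\dots)$ is lexicographically maximum. Such a coloring exists: moving empty classes to the end does not decrease the sequence, so only finitely many colorings need to be compared.

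**Property 1.** *If $Y_1,\dots,Y_p$ are disjoint independent sets and $\mu(Y_i)=\mu(X_i)$ for all $i<p$, then $\mu(Y_p)\le\mu(X_p)$. In particular, $|Y_p|\le|X_p|$.*

Indeed, these sets extend to a coloring by giving each remaining vertex a new color.

We shall split both $m$ and $\Sigma(G,c)$ among the components spanned by pairs of color classes. A component with few edges has a leaf on each side. Property 1 forces most of the leaves attached to one vertex to be pairwise adjacent. Many sparse components therefore produce large cliques.

### 4.2. Kempe components

Let $i<j$. An *$(i,j)$-component* is a connected component $T$ of the subgraph induced by $X_i\cup X_j$ that meets $X_j$. Its *sides* are $T^-=T\cap X_i$ and $T^+=T\cap X_j$. We put $q(T)=|T^+|\ge1$ and denote by $e(T)$ the number of edges of $T$. A *component* is an $(i,j)$-component for some $i<j$.

Each edge lies in exactly one component. A vertex of color $j$ lies in $T^+$ for exactly $j-1$ components $T$. Hence
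$$\sum_T e(T)=m,\qquad \sum_T q(T)=\Sigma(G,c)-n. \tag{3}$$

**Definition 3.** A component $T$ is *neutral* if $\mu(T^-)=\mu(T^+)$. It is *tight* if it is a tree and $|T^-|=|T^+|$. A tight component with $q(T)=1$ is a *simple edge*.

**Proposition 1.** *If $T$ is tight, then $e(T)=2q(T)-1$ and each side of $T$ contains a leaf of $T$. Otherwise $e(T)\ge2q(T)$.*

*Proof.* Let $T$ be an $(i,j)$-component. The set $(X_i\setminus T^-)\cup T^+$ is independent and disjoint from $X_1,\dots,X_{i-1}$. Property 1 gives $|T^-|\ge|T^+|$. Since $T$ is connected,
$$e(T)\ge|T^-|+|T^+|-1\ge2q(T)-1,$$
with equality throughout exactly when $T$ is tight. In that case the $q(T)$ vertices of either side have positive degrees in $T$ summing to $2q(T)-1$, so one of them is a leaf. ∎

If $\tau$ denotes the number of tight components, then (3) and Proposition 1 give
$$2\,(\Sigma(G,c)-n)\le m+\tau. \tag{4}$$

### 4.3. Arcs and cliques

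In every tight component $T$ we fix one leaf on each side. If $u$ is such a leaf and $v$ is its neighbor in $T$, we call $u\to v$ an *arc* of $T$, with *tail* $u$ and *head* $v$. The arc is *descending* if $c(u)>c(v)$ and *ascending* otherwise. Every tight component, including a simple edge, has exactly one arc of each kind.

**Property 2.** *If $u\to v$ is an arc, then $v$ is the only neighbor of $u$ of color $c(v)$. Distinct arcs with the same head have tails of different colors.*

The second statement holds because $v$ lies in at most one component for each other color.

We would like to replace $v$ in its class by two nonadjacent tails. If a tail has a smaller color than $v$, it must first be replaced in its own class. A support records the vertices needed for this.

**Definition 4.** The only *support* of a descending arc $u\to v$ is $\{u\}$. The *supports* of an ascending arc $u\to v$ are:

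- the side $T^+$ of any neutral $(c(u),r)$-component $T$ containing $u$, with $r>c(v)$;
- the set $\{v\}$, if $\{u,v\}$ is a neutral simple edge.

Every support lies in a single color class. A support of an ascending arc $u\to v$ always has the form $T^+$, where $T$ is neutral and $u\in T^-$.

**Proposition 2.** *If two distinct arcs $u\to v$ and $u'\to v$ have disjoint supports, then $u$ and $u'$ are adjacent.*

*Proof.* Suppose that they are not adjacent. Fix two disjoint supports and let $p=c(v)$. By Property 2, the set
$$Y_p=(X_p\setminus\{v\})\cup\{u,u'\}$$
is independent, and $c(u)\neq c(u')$. If $u\to v$ is ascending, with support $T^+$, put
$$Y_{c(u)}=(X_{c(u)}\setminus T^-)\cup T^+ .$$
This set is independent, has the same weight as $X_{c(u)}$, and does not contain $u$. Do the same for $u'$ if its arc is ascending. Put $Y_i=X_i$ for all other $i<p$.

We check that $Y_1,\dots,Y_p$ are disjoint. The two supports are disjoint from each other, from $X_1,\dots,X_{p-1}$, and from $X_p\setminus\{v\}$. The tail of an ascending arc has left its class, and it lies in neither support because its color is less than $p$. The tail of a descending arc forms its own support, so it is not in the other one.

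Since $|Y_p|>|X_p|$, this contradicts Property 1. ∎

For a vertex $u$, let $R(u)$ be the set of colors $r>c(u)$ such that $u$ lies in a neutral $(c(u),r)$-component. We call an arc $u\to v$ *safe* if it is descending, or if $R(u)$ contains at least two colors greater than $c(v)$.

**Corollary 3.** *The tails of the safe arcs with a common head are pairwise adjacent. Among the arcs of neutral tight components, at most $2n$ are not safe.*

*Proof.* Two descending arcs with a common head have disjoint supports. A safe ascending arc has supports in two different color classes, so one of them is disjoint from any given support of another arc. The first statement now follows from Proposition 2.

Let $u\to v$ be an unsafe arc of a neutral component. It is ascending, and $c(v)$ is the largest or second largest element of $R(u)$. By Property 2, $u$ and $c(v)$ determine $v$. So each vertex is the tail of at most two such arcs. ∎

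A set $\mathcal A$ of arcs is *complete* if any two of its arcs with the same head have adjacent tails. In that case each vertex $v$, together with the tails of the arcs of $\mathcal A$ entering $v$, forms a clique. Hence
$$|\mathcal A|\le\sum_{v\in V}(\omega(v)-1)=2\,(\Omega(G)-n). \tag{5}$$

## 5. Proofs of the Bounds

### 5.1. Partition results

*Proof of Theorem 1.* Let $\Lambda=(V_1,\dots,V_l)$ be greedy, with $f$ inner edges. Choose $\mu$ constant on each $V_t$ and strictly decreasing in $t$. Let $c$ be the coloring of Section 4 for these weights.

Let $J(T)$ be the number of inner edges of a component $T$, so that $\sum_TJ(T)=f$. A clique has at most one vertex of each color. The inner edges of $T$ therefore form a matching, and $J(T)\le q(T)$.

Call $T$ *matched* if it is tight and $J(T)=q(T)$. Its inner edges then form a perfect matching. Thus $T$ is neutral, and the edge at each of its leaves is inner.

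Let $\mathcal A_0$ consist of all descending arcs and of the ascending arcs of the matched components.

*Claim. Every complete set $\mathcal A\subseteq\mathcal A_0$ has at most $2f$ arcs.*

Let $u\to v$ belong to $\mathcal A_0$, with $v\in V_t$. If the arc is ascending, then $u\in V_t$. If it is descending, apply Property 1 to the independent set $(X_{c(v)}\setminus\{v\})\cup\{u\}$. This gives $\mu(u)\le\mu(v)$. In both cases $u\in V_t\cup\dots\cup V_l$.

So $v$ and the tails of the arcs of $\mathcal A$ entering $v$ form a clique inside $V_t\cup\dots\cup V_l$. Since $\Lambda$ is greedy, at most $|V_t|-1$ arcs of $\mathcal A$ enter $v$. Summing over $v$ gives $|\mathcal A|\le\sum_t|V_t|(|V_t|-1)=2f$, which proves the claim.

Now let $\mathcal A_1\subseteq\mathcal A_0$ consist of all descending arcs and of the ascending arcs of the matched simple edges. Consider two arcs of $\mathcal A_1$ with head $v$. If both are ascending, their tails lie in the same clique of $\Lambda$. Otherwise they have disjoint supports, because an ascending arc of $\mathcal A_1$ has support $\{v\}$, and Proposition 2 applies. Thus $\mathcal A_1$ is complete.

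By Corollary 3, the safe arcs of $\mathcal A_0$ also form a complete set, and at most $2n$ arcs of $\mathcal A_0$ are unsafe. The claim gives
$$|\mathcal A_1|\le2f,\qquad |\mathcal A_0|\le2f+2n. \tag{6}$$

Let $a_0(T)$ and $a_1(T)$ be the numbers of arcs of $T$ in $\mathcal A_0$ and $\mathcal A_1$. Table 1 lists the possible cases.

| Component | $e$ | $J$ | $a_0$ | $a_1$ |
|---|---|---|---|---|
| not tight | $\ge2q$ | $\le q$ | 0 | 0 |
| tight, not matched | $2q-1$ | $\le q-1$ | 1 | 1 |
| matched, $q=1$ | 1 | 1 | 2 | 2 |
| matched, $q\ge2$ | $2q-1$ | $q$ | 2 | 1 |

Table 1: The four types of components.

(a) Every component satisfies $4q-3e\le a_1-J$. In the four rows this follows, respectively, from
$$-2q\le-q,\qquad 3-2q\le2-q,\qquad 1\le1,\qquad 3-2q\le1-q .$$
Summing over all components and using (3) and (6), we get
$$4(\Sigma(G,c)-n)-3m\le|\mathcal A_1|-f\le f .$$
Since $L(\Lambda)=n+f$, this proves (a).

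(b) Every component satisfies $3q-2e\le a_0-J$. In the first row, $3q-2e\le-q\le-J$. In the other rows, $3q-2e=2-q\le a_0-J$. Summing gives
$$3(\Sigma(G,c)-n)-2m\le|\mathcal A_0|-f\le f+2n,$$
which proves (b).

(c) Every tight component has an arc in $\mathcal A_1$, so $\tau\le2f$. By (4), $\Sigma(G,c)\le n+f+m/2$. ∎

### 5.2. Local clique results

*Proof of Theorem 2(a).* Take all weights equal to 1, so that every tight component is neutral. There are $2\tau$ arcs. By Corollary 3, the safe ones form a complete set of size at least $2\tau-2n$. By (5), $\tau\le\Omega(G)$. Now (4) gives
$$\Sigma(G,c)\le n+\tfrac12m+\tfrac12\Omega(G),$$
as required. ∎

Part (b) has no error term, so every arc that is discarded must be compensated for. Its proof is in the Appendix.

### 5.3. Sharpness results

**Proposition 3.** *Let $0\le\varepsilon\le1$, and suppose that every graph satisfies*
$$\Sigma(G)\le(1-\varepsilon)(n+m)+\varepsilon P(G)+Cn$$
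*for some constant $C$.*

*(i) If $P=\Omega$, then $\varepsilon\le1/2$. If also $C=0$, then $\varepsilon\le2/5$.*

*(ii) If $P=\Sigma_{clique}$, then $\varepsilon\le5/12$. If also $C=0$, then $\varepsilon\le1/3$.*

*Moreover, the constant $1/2$ in $\Sigma(G)\le\Sigma_{clique}(G)+m/2$ cannot be decreased.*

*Proof.* If $G$ has no independent set of size three, the $i$-th smallest of the $n$ vertex colors is at least $\lceil i/2\rceil$. Hence
$$\Sigma(G)\ge n(n+2)/4. \tag{7}$$

We use the standard extremal graphs for Reed's conjecture. Let $H_t$ be obtained from $C_5$ by replacing each vertex with a clique of size $t$ and joining consecutive cliques completely. Then $n=5t$, every degree is $3t-1$, and $\omega(v)=2t$ for all $v$. In particular $n+m=(15t^2+5t)/2$.

By convexity, no partition of $H_t$ into cliques has a larger value than one with sizes $2t,2t,t$, namely $(9t^2+5t)/2$. Together with (7), this gives
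$$n+m-\Sigma(H_t)\le\left\lfloor\frac{5t^2}4\right\rfloor,\qquad n+m-\Omega(H_t)=\frac{5t^2}2,\qquad n+m-\Sigma_{clique}(H_t)\ge3t^2 .$$
Letting $t\to\infty$ proves the first statements of (i) and (ii). Taking $t=1$ proves the second ones.

Finally, Erdős [6] showed that there are triangle-free graphs on $n$ vertices with independence number $O(\sqrt n\log n)$. Their complements satisfy (7), and have $m\le n^2/2$ and $\Sigma_{clique}\le\Omega=o(n^2)$. For these graphs, $\Sigma-\Sigma_{clique}\ge(\frac12-o(1))\,m$. ∎

## 6. Conclusion

We have shown that the clique partition bound for MSCP constrains the chromatic sum from both sides. Every greedy partition gives an upper bound as well as a lower bound, and the saving over $n+m$ is the cluster deletion number up to a factor of 4. With local clique numbers, the same colorings give the analogue of Reed's conjecture up to half a color per vertex, and an inequality without error term whose coefficient $2/5$ is best possible.

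Two questions remain. First, we conjecture that the term $\frac23n$ can be removed from Theorem 1(b) when $L(\Lambda)$ is replaced by $\Sigma_{clique}(G)$. The cycle $C_5$ would then be extremal. Second, our colorings are defined by an extremal choice, and we do not know whether colorings meeting the same bounds can be found in polynomial time.

## 7. Appendix

*Proof of Theorem 2(b).* Take all weights equal to 1, so that every tight component is neutral. We construct a complete set $\mathcal A$ of arcs with
$$|\mathcal A|\ge\sum_T\big(5q(T)-3e(T)\big). \tag{8}$$
By (3) and (5), this gives $5(\Sigma(G,c)-n)-3m\le2(\Omega(G)-n)$, which is the required inequality.

**Conflicts.** For each vertex $v$, consider the vertices $u$ with $c(u)<c(v)$ such that $\{u,v\}$ is a simple edge. They have distinct colors. Scan them by increasing color, and *keep* $u$ at $v$ if it is adjacent to all vertices already kept at $v$. Otherwise choose one vertex $a$, already kept at $v$, that is not adjacent to $u$, and call $(a,u,v)$ a *conflict*. Then $c(a)<c(u)<c(v)$. We assign this conflict to the $(c(a),c(u))$-component containing $u$.

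*Claim 1. In a conflict $(a,u,v)$, each of $a$ and $u$ determines $v$. Every component $T$ receives at most $q(T)$ conflicts.*

Both arcs $a\to v$ and $u\to v$ have the support $\{v\}$. If $R(a)$ or $R(u)$ contained a color greater than $c(v)$, the two arcs would have disjoint supports, and Proposition 2 would make $a$ and $u$ adjacent. Hence
$$c(v)=\max R(a)=\max R(u).$$
By Property 2, $v$ is the only neighbor of $a$, and the only neighbor of $u$, of this color. This proves the first statement. Distinct conflicts therefore have distinct middle vertices. For the conflicts assigned to $T$ these vertices lie in $T^+$, which proves the second.

*Claim 2. A tight component $T$ receives at most $q(T)-1$ conflicts. If $q(T)\ge2$ and it receives exactly $q(T)-1$, then the tail of its ascending arc is the first vertex of one of them.*

Let $(a,u,v)$ be assigned to $T$, and put $i=c(a)$ and $j=c(u)$. The only neighbors of $v$ in $X_i\cup X_j$ are $a$ and $u$. If $a\notin T$, then
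$$Y_i=(X_i\setminus T^-)\cup T^+\qquad\text{and}\qquad Y_j=(X_j\setminus T^+)\cup T^-\cup\{v\}$$
are disjoint independent sets of sizes $|X_i|$ and $|X_j|+1$. With $Y_h=X_h$ for the other $h<j$, this contradicts Property 1. So $a\in T^-$.

Let $y\to x$ be the descending arc of $T$. If $a=x$, then $y\to x$ and $v\to x$ are distinct descending arcs, so $y$ is adjacent to $v$ by Proposition 2. This forces $y=u$, which is impossible because $u$ is not adjacent to $a$. Hence $a\in T^-\setminus\{x\}$.

By Claim 1, $a$ determines $v$, and $v$ determines $u$ as its only neighbor of color $j$. So the conflicts assigned to $T$ have distinct first vertices, all in $T^-\setminus\{x\}$. This gives the bound $q(T)-1$. If $q(T)\ge2$, then $x$ is not a leaf, since it is adjacent to the leaf $y$. The tail of the ascending arc thus lies in $T^-\setminus\{x\}$, and the second statement follows.

**The set of arcs.** Let $\mathcal A$ consist of the following arcs $a\to b$, each with the support indicated.

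1. Every descending arc, with support $\{a\}$.
2. The ascending arc of every simple edge $\{a,b\}$ such that $a$ is kept at $b$, with support $\{b\}$.
3. The ascending arc of every tight component $T$ with $q(T)\ge2$ that receives exactly $q(T)-1$ conflicts. By Claim 2, some conflict $(a,u,v)$ is assigned to $T$. Then $a$ is kept at $v$, and $c(v)>c(u)=c(b)$. We take the support $\{v\}$.

We show that $\mathcal A$ is complete. Take two of its arcs with the same head $b$. All the chosen supports are singletons, so if they differ, Proposition 2 applies. If they coincide, there are three cases.

- Both arcs have type 2. Then both tails are kept at $b$, so they are adjacent.
- Both have type 3, with support $\{v\}$. Then both tails are kept at $v$, so they are adjacent.
- One has type 1 and tail $v$, and the other has type 3, tail $a$ and support $\{v\}$. Then $\{a,v\}$ is an edge.

**The count.** Give each simple edge a credit of 2. Give every other component a credit equal to its number of arcs in $\mathcal A$ minus the number of conflicts it receives. Each conflict corresponds to exactly one omitted arc of a simple edge, and by Claim 2 simple edges receive no conflicts. So the credits sum to $|\mathcal A|$. It remains to compare each credit with $5q-3e$.

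- For a simple edge, $5q-3e=2$.
- For a component that is not tight, the credit is at least $-q$ by Claim 1, and $5q-3e\le-q$ by Proposition 1.
- For a tight component with $q\ge2$, we have $5q-3e=3-q$. If it receives at most $q-2$ conflicts, its credit is at least $1-(q-2)=3-q$. Otherwise it receives $q-1$ conflicts and both its arcs belong to $\mathcal A$, so its credit is $2-(q-1)=3-q$.

This proves (8), and with it Theorem 2(b). ∎
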